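# The exact sample size for consistent variable selection in high dimensional sparse linear regression

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62J05, 62C20

**Keywords:** Bayesian information criterion; High dimensionality; Selection consistency; Sharp threshold; Tuning parameter selection; Variable selection

## Abstract

High dimensional versions of the Bayesian information criterion are known to be selection consistent when the search is confined to models of size $o(n/\log p)$. We find the exact limit of consistent selection, with no such confinement, in linear regression with Gaussian predictors and Gaussian errors. Suppose that at most $s=o(p)$ of the $p$ predictors are active, and that omitting any $k$ active predictors from the full regression multiplies the error variance by at least $1+ka^2$. For every $a>0$, which may depend on $p$, the minimax sample size is $s+N^*$, where

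$$N^*=\max\left\{\frac{2(\sqrt{\log p}+\sqrt{\log s})^2}{\log(1+a^2)},\ \frac{2s\log(p/s)}{\log(1+sa^2)}\right\}.$$

If $\limsup (n-s)/N^*<1$, every method fails in the worst case, even with independent predictors and known sparsity and noise level. If $\liminf (n-s)/N^*>\gamma>1$, a pairwise information criterion with constant $\gamma$ is consistent. The criterion compares all models of size less than $n$, and it uses no knowledge of the sparsity, signal strength, noise level or covariance matrix. When $\log s=o(\log p)$, we also obtain the threshold for unequal signal strengths. For polynomial sparsity and a range of signal strengths, no criterion that adds a function of the model size to the log residual sum of squares attains the threshold.

## 1. Introduction

A variable selection method is consistent if it returns exactly the set of active predictors with probability tending to one. When the number $p$ of predictors is large, two basic questions arise. How many observations does consistency require? Can that number be attained without knowing the sparsity, the noise level or the dependence among the predictors?

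Work on information criteria gives sufficient conditions. Chen and Chen [5] proved the consistency of an extended BIC when $p$ is polynomial in the sample size $n$. Wang and Zhu [20] introduced the criterion

$$\mathrm{HBIC}_\gamma(M)=n\log(\mathrm{RSS}_M/n)+2\gamma|M|\log p,$$

and proved its consistency for $\gamma>1$ and $\log p=O(n^\kappa)$, $\kappa<1$. They took the true model fixed, the eigenvalues of the Gaussian design covariance bounded away from zero and infinity, and the search restricted to $|M|\le K$ with $K\log p=o(n)$. Later work treats growing true models, other error distributions and correlated designs [10,19,22]. A size restriction is used because models with nearly $n$ predictors can fit noise almost perfectly. However, $K\log p=o(n)$ also excludes true models that can be recovered.

Information theory gives necessary conditions as well. Necessary or sufficient sample sizes were obtained in [6,13,18,21], and Gao and Aragam [7] studied their minimax order under dependent designs. Sharp constants are known in particular regimes.

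- Jin, Kim and Rao [9] found the threshold for independent predictors and a fixed vector of nonzero coefficients.
- Scarlett and Cevher [15] obtained sharp results in some further regimes, when the nonzero coefficients are known up to order or have a known distribution.
- The quantity $(\sqrt{\log p}+\sqrt{\log s})^2$ governs exact recovery in the sequence model, and in independent Gaussian designs with $n$ much larger than $s\log p$ [4,8,12].
- Reeves, Xu and Zadik [14] showed that $2s\log(p/s)/\log(1+sa^2)$ is the threshold for approximate recovery of a sufficiently sparse binary vector at high signal-to-noise ratio.

These results do not give the threshold for exact recovery of unknown real coefficients at general sparsity and signal strength. In particular, Ndaoud and Tsybakov [12] list the phase transition for signals that are not small as an open question.

In this paper, we determine the minimax threshold for Gaussian predictors and errors, for all $s=o(p)$ and all signal strengths. The result is sharp for the residual degrees of freedom $n-s$, so it remains informative when $s/n\to1$. First, we propose a pairwise form of the HBIC. It attains the threshold to within any prescribed factor $\gamma>1$, with unknown sparsity, noise level and covariance matrix, and with no size restriction other than $|M|<n$. Second, we prove a matching converse, in which the probability of correct selection tends to zero. Third, we show that criteria of the usual form miss the threshold in a range of polynomial sparsity. Like the minimizer of the HBIC, the selected model is defined by an exhaustive search, and we make no claim that it can be found in polynomial time. Proofs are given in the Appendix.

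## 2. Main results

### 2.1. Basic notations

We observe $n$ independent copies of $(X,Y)$, where

$$Y=X^\top\boldsymbol\beta+\epsilon,\qquad X\in\mathbb R^p. \tag{2.1}$$

Write $\boldsymbol Y$, $\boldsymbol X$ and $\boldsymbol\epsilon$ for the response vector, the design matrix and the error vector. The true model is $M_0=\{j:\beta_j\ne0\}$. For $M\subseteq\{1,\dots,p\}$, let $P_M$ be the projection onto the span of the columns $\boldsymbol X_M$, and let $\mathrm{RSS}_M=\|(I-P_M)\boldsymbol Y\|^2$. The candidate models are

$$\mathcal M=\{M\subseteq\{1,\dots,p\}:|M|\le n-1\}.$$

Let $\sigma^2=\mathrm{var}(\epsilon)$ and $\Sigma=\mathrm{cov}(X)$. For $T\subseteq M_0$, put

$$b_T=\frac{\mathrm{var}(Y\mid X_{T^c})}{\sigma^2}-1,\qquad T^c=\{1,\dots,p\}\setminus T .$$

This is the relative increase in error variance when the predictors in $T$ are omitted from the full population regression.

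**Definition 2.1.** For $\boldsymbol a=(a_1,\dots,a_s)$ with $0<a_1\le\dots\le a_s$, let $B_k=a_1^2+\dots+a_k^2$. The class $\Theta(\boldsymbol a)$ consists of all $(\boldsymbol\beta,\sigma,\Sigma)$ such that $|M_0|\le s$ and $b_T\ge B_{|T|}$ for every nonempty $T\subseteq M_0$. The subclass $\Theta_0(\boldsymbol a)$ has in addition $\Sigma=I$, $\sigma=1$ and $|M_0|=s$. When every $a_i$ equals $a$, we write $\Theta(s,a)$ and $\Theta_0(s,a)$.

If $\phi(\Sigma)$ is the smallest eigenvalue of $\Sigma$, then $b_T\ge\phi(\Sigma)\|\boldsymbol\beta_T\|^2/\sigma^2$. Hence $\Theta(s,a)$ contains every model with $|M_0|\le s$ and $\phi(\Sigma)\min_{j\in M_0}\beta_j^2\ge a^2\sigma^2$. For $\Sigma=I$, its signal condition is exactly $\min_{j\in M_0}|\beta_j|\ge a\sigma$.

### 2.2. Technical conditions

We use two conditions.

(A) $X\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

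(B) $p\to\infty$ and $1\le s=o(p)$.

The sample size and the signal strengths may depend on $p$ in any way. No order relation between $n$ and $s\log p$ is assumed, and the eigenvalues of $\Sigma$ need not be bounded.

### 2.3. Pairwise high dimensional Bayesian information criterion

For integers $1\le j\le m$, define

$$L(m,j)=j\log(em/j),\qquad \psi(m,j)=\big\{\sqrt j+\sqrt{2L(m,j)}\big\}^2,$$

and let $L(m,0)=\psi(m,0)=0$. Fix $\gamma>1$. For $M,M'\in\mathcal M$, with $j=|M\setminus M'|$, put

$$\mathrm{pen}(M\mid M')=\frac{\gamma}{n-|M|}\left\{\psi(p,j)+\frac{j}{n-|M\cap M'|}\,\psi(|M|,j)\right\}. \tag{2.2}$$

We say that $M$ *beats* $M'$ if

$$\log\mathrm{RSS}_M+\mathrm{pen}(M\mid M')<\log\mathrm{RSS}_{M'}+\mathrm{pen}(M'\mid M). \tag{2.3}$$

At most one model beats all other members of $\mathcal M$. The pairwise HBIC selects that model if it exists, and the empty model otherwise. Let $\mathcal E_\gamma$ be the event that $M_0$ beats every other member of $\mathcal M$.

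Each model in (2.3) is charged only for the predictors that it does not share with its competitor, and the charge is divided by its own residual degrees of freedom. The second term in (2.2) accounts for the choice of the shared predictors. For models of bounded size and $n\to\infty$, comparison (2.3) multiplied by $n$ agrees with the comparison of $\mathrm{HBIC}_\gamma$ values up to $o(\log p)$.

Define

$$N^*=\max\left\{\frac{2(\sqrt{\log p}+\sqrt{\log s})^2}{\log(1+a^2)},\ \frac{2s\log(p/s)}{\log(1+sa^2)}\right\}. \tag{2.4}$$

**Theorem 2.1.** *Assume* (A) *and* (B).

(i) *If $\liminf (n-s)/N^*>\gamma$, then $\inf_{\Theta(s,a)}P(\mathcal E_\gamma)\to1$.*

(ii) *If $\limsup (n-s)/N^*<1$, then*

$$\sup_{\hat M}\ \inf_{\Theta_0(s,a)}P(\hat M=M_0)\to0,$$

*where the supremum is over all selectors, including randomized ones and ones that use $s$ and $a$.*

When $\log s=o(\log p)$, the threshold can be found for arbitrary unequal signal strengths. This covers every $s<n$ in the ultra-high dimensional case $\log n=o(\log p)$.

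**Theorem 2.2.** *Assume* (A), (B) *and $\log s=o(\log p)$. Both parts of Theorem 2.1 hold with $\Theta(\boldsymbol a)$ and $\Theta_0(\boldsymbol a)$ in place of $\Theta(s,a)$ and $\Theta_0(s,a)$, and with $N^*$ replaced by*

$$N^*(\boldsymbol a)=\max_{1\le k\le s}\frac{2k\log p}{\log(1+B_k)} .$$

**Remark 2.1.** The first term in (2.4) is the cost of separating the least favorable active predictor from the best spurious one. The second is the cost of distinguishing the true model from an entirely different model. The threshold is minimax, with $\Sigma=I$ least favorable. A particular covariance matrix may allow fewer observations.

**Remark 2.2.** The pairwise HBIC does not use $s$, $\boldsymbol a$, $\sigma$ or $\Sigma$, whereas the selectors in part (ii) may use all four. Since $\gamma$ can be arbitrarily close to one, adaptation has no first order cost. This contrasts with prediction, where simultaneous adaptation to sparsity and variance is impossible once $s\log(p/s)$ is large compared with $n$ [17].

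**Remark 2.3.** The shape of $\psi$ comes from Birgé and Massart [3]. Penalties that grow as the residual degrees of freedom shrink were developed by Baraud, Giraud and Huet [1]. Selection through pairwise tests goes back to Le Cam and Birgé; see [2]. The converse uses the information spectrum bound [16], the device of revealing part of the support [21], and a one-variable exchange argument related to [6].

### 2.4. Criteria of the usual form

The BIC, the extended BIC and the HBIC all minimize

$$n\log\mathrm{RSS}_M+g(|M|) \tag{2.5}$$

for a deterministic function $g$. We allow $g$ to depend on $n,p,s,a$ and to take the value $+\infty$, so size restrictions are included.

**Proposition 2.1.** *Assume* (A) *with $\Sigma=I$ and $\sigma=1$. Let $s=\lfloor p^\theta\rfloor$ for a fixed $0<\theta<1$, and suppose that $a\le1$, $sa^2\to\infty$ and $\liminf n/s>1$. Suppose that, for each $0\le t\le s$, the minimizer of* (2.5) *over $\mathcal M$ is correct with probability at least $1/2$ when $\boldsymbol\beta$ has $t$ nonzero entries, all equal to $a$. Then*

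$$n\ge\{2-o(1)\}\frac{s\log p}{\log(1+sa^2)}\ge\left\{\frac{2}{2-\theta}-o(1)\right\}(s+N^*).$$

*If also $\log(sa^2)=o(\log p)$, the factor $2/(2-\theta)$ can be replaced by $1/(1-\theta)$.*

To exclude a single spurious predictor, criterion (2.5) must charge $2\log p$ for every added variable. It therefore charges the true model $2s\log p$ against the empty model. In (2.2), the corresponding charge involves $2s\log(p/s)$ instead.

### 2.5. Consistency of tuning parameter selection

Let $M_1,\dots,M_r\in\mathcal M$ be any list of models computed from the data, such as the supports along a penalized solution path. Start from $M_1$, go through the list, and replace the current model whenever the next one beats it. Denote the final model by $\tilde M$. This takes $r$ least squares fits.

**Corollary 2.1.** *Under the conditions of part* (i) *of either theorem, uniformly over the corresponding class,*

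$$P\big(M_0\in\{M_1,\dots,M_r\},\ \tilde M\ne M_0\big)\to0 .$$

Indeed, on $\mathcal E_\gamma$ the true model is adopted when it is reached and is never replaced. The corollary applies to the two-step procedure of [20] with any screening size below $n$, provided the supports are refitted by least squares. It does not assert that the path contains $M_0$.

## 3. Examples

The following examples evaluate the thresholds analytically. Statements of possibility refer to the pairwise HBIC with $\gamma$ close enough to one, and statements of impossibility are minimax.

**Example 1.** Let $s$ and $\boldsymbol a$ be fixed, and let $\log p\sim cn$. Selection is possible if $c<\min_k\log(1+B_k)/(2k)$ and impossible if $c$ is larger. This recovers the constant of [9], now with unknown sparsity, noise level and covariance.

**Example 2.** Let $a$ be fixed, $\log p\sim n^\kappa$ with $0<\kappa<1$, and $s\sim c\,n^{1-\kappa}\log n$. Then $N^*\sim 2cn/(1-\kappa)$, so the boundary is $c=(1-\kappa)/2$. Here $s\log p/n\to\infty$.

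**Example 3.** Let $s\sim p^\theta$ with $0<\theta<1$. If $a^2=x/s$ for a fixed $x>0$, the critical sample size is asymptotic to

$$2s\log p\,\max\left\{\frac{(1+\sqrt\theta)^2}{x},\ \frac{1-\theta}{\log(1+x)}\right\}.$$

If instead $a$ is fixed, it is asymptotic to $(2/\theta-1)s$.

**Example 4.** Let $\log s=o(\log p)$ and $a=p^\alpha$ for a fixed $\alpha>0$. The critical sample size is asymptotic to $(1+1/\alpha)s$. Thus the true model may use any fixed fraction, less than one, of the degrees of freedom if the signal is strong enough.

## Appendix

Comparison (2.3) is unchanged when $\boldsymbol Y$ is rescaled, so we take $\sigma=1$. For the upper bounds we may assume $n>s$. Write

$$S=M_0,\quad q=|S|,\quad N=n-q,\quad \Lambda=\log(p/s)\to\infty,$$

$$L_j=L(p,j),\qquad H_k=L(q,k),\qquad u_k=H_k+k\sqrt\Lambda .$$

We use the bound $\sum_{i\le j}\binom mi\le e^{L(m,j)}$. Both $L(m,j)$, for $j\le m$, and $L(c+j,j)$, for $c\ge0$, increase with $j$. For $1\le k\le q$ we have $L_k\ge k\Lambda+H_k$, and so

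$$u_k=H_k+o(L_k),\quad \psi(p,k)=\{2+o(1)\}L_k,\quad \psi(q,k)\le 6H_k,\quad \sum_{\emptyset\ne T\subseteq S}e^{-u_{|T|}}\to0. \tag{A.1}$$

In the upper bounds, all $o(\cdot)$ and $O(\cdot)$ terms are uniform over the models and parameters concerned. By [11, Lemma 1],

$$P\{\chi_m^2>(\sqrt m+\sqrt{2u})^2\}\le e^{-u},\qquad P(\chi^2_m<m-2\sqrt{mu})\le e^{-u}. \tag{A.2}$$

For a competitor $M\in\mathcal M$, put

$$T=S\setminus M,\quad J=M\setminus S,\quad C=S\cap M,\quad k=|T|,\quad j=|J|,$$

$$D=n-|C|=N+k,\qquad d=n-|M|=D-j\ge1 .$$

Then $S$ beats $M$ exactly when

$$\Delta(M)=\log(\mathrm{RSS}_M/\mathrm{RSS}_S)+\mathrm{pen}(M\mid S)-\mathrm{pen}(S\mid M)$$

is positive. Note that

$$\mathrm{pen}(M\mid S)=\frac{\gamma\psi(p,j)}{d}+\gamma\psi(|M|,j)\Big(\frac1d-\frac1D\Big),\qquad N\,\mathrm{pen}(S\mid M)=\gamma\psi(p,k)+\frac{\gamma k}{D}\psi(q,k). \tag{A.3}$$

Decompose $\boldsymbol X\boldsymbol\beta=\boldsymbol m_T+\boldsymbol e_T$, where $\boldsymbol m_T=E(\boldsymbol Y\mid\boldsymbol X_{T^c})$. By normality, $\boldsymbol e_T\sim N(0,b_TI_n)$, and $\boldsymbol e_T$, $\boldsymbol\epsilon$ and $\boldsymbol X_{T^c}$ are independent. We compare both $M$ and $S$ with the intermediate quantity

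$$R_T=\|(I-P_C)(\boldsymbol e_T+\boldsymbol\epsilon)\|^2 .$$

In particular, $R_\emptyset=\mathrm{RSS}_S$.

**Lemma A.1.** *For each $M\in\mathcal M$, the variable $G_M=d\log(R_T/\mathrm{RSS}_M)$ is stochastically at most $\chi^2_{j+2}$.*

**Proof of Lemma A.1.** Condition on $\boldsymbol X_{T^c}$, which determines $P_C$, $P_M$ and $\boldsymbol m_T$. In suitable coordinates,

$$\frac{\mathrm{RSS}_M}{R_T}=\frac{\|h+z_1\|^2}{\|z_1\|^2+\|z_2\|^2},$$

where $h\in\mathbb R^d$ is fixed and $(z_1,z_2)$ is standard normal in $\mathbb R^d\times\mathbb R^j$. Append two independent standard normal coordinates to obtain $z\in\mathbb R^{d+j+2}$. The ratio is at least $\|h+z_1\|^2/\|z\|^2$.

Given $\|z\|$, the vector $z_1/\|z\|$ has density proportional to $(1-\|x\|^2)^{j/2}$ on the unit ball. This density is radially nonincreasing, so among balls of a given radius the centered one has the largest probability. Hence $\mathrm{RSS}_M/R_T$ is stochastically at least a $\mathrm{Beta}(d/2,j/2+1)$ variable.

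The negative logarithm of that variable has density proportional to $e^{-dt/2}(1-e^{-t})^{j/2}$ for $t>0$. The density of $\chi^2_{j+2}/d$ is proportional to $e^{-dt/2}t^{j/2}$. The ratio of the first to the second is nonincreasing, which gives the stochastic order. □

**Lemma A.2.** *For nonempty $T\subseteq S$, $0<\rho<1$ and $u>0$,*

$$P\left\{\log\frac{R_T}{\mathrm{RSS}_S}\le(1-\rho)\log(1+b_T)-\frac{16u}{\rho D}\right\}\le e^{-u}.$$

**Proof of Lemma A.2.** Put $b=b_T$ and $v=\log(1+b)$. Since $\mathrm{RSS}_S\le\|(I-P_C)\boldsymbol\epsilon\|^2$, it suffices to consider $Q=\|z+\sqrt b\,z'\|^2/\|z\|^2$, where $z,z'$ are independent standard normal vectors in $\mathbb R^D$. For $0<r<1+b$, take $t=(1+b-r)/(2br)$. Markov's inequality gives

$$P(Q\le r)\le E\,e^{t(r\|z\|^2-\|z+\sqrt b z'\|^2)/2}=\{1+t(1+b-r)-t^2br\}^{-D/2}=\left\{1+\frac{(1+b-r)^2}{4br}\right\}^{-D/2}.$$

With $r=e^{v-x}$ and $x=\rho v+16u/(\rho D)$, the last expression equals

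$$\left\{1+\frac{1+b}{b}\sinh^2(x/2)\right\}^{-D/2}.$$

Here $(1+b)/b\ge\max(1,1/v)\ge\max(1,\rho/x)$. If $x\le2$, the logarithm of the quantity in braces is at least $\log(1+\rho x/4)\ge\rho x/8$. If $x>2$, it is at least $2\log\cosh(x/2)\ge x\log\cosh 1\ge\rho x/8$. The probability is therefore at most $e^{-\rho Dx/16}\le e^{-u}$. □

**Lemma A.3.** *Fix $0<\rho<1$. There is a constant $A=A(\gamma,\rho)$ such that, with probability tending to one, $\Delta(M)>0$ for all $M\in\mathcal M$ with $M\supsetneq S$, and*

$$N\Delta(M)\ge(1-\rho)N\log(1+b_T)-\{2\gamma+o(1)\}L_k-AH_k+(\gamma-1)\frac NDL_j \tag{A.4}$$

*for all $M\in\mathcal M$ with $k\ge1$.*

**Proof of Lemma A.3.** Let $\eta=(\gamma-1)/4$ and $\gamma_1=(\gamma+1)/2$. For $j\ge1$ we have $L_j\ge\max(j,\log p)$, so $\sum_{j\ge1}e^{-\eta L_j}\to0$. By Lemma A.1, (A.1), (A.2) and a union bound, with probability tending to one,

$$G_M\le\Big\{\sqrt{j+2}+\sqrt{2(1+\eta)L_j+2u_k}\Big\}^2\quad\text{for all }M\ne S. \tag{A.5}$$

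If $k=0$, the right side is at most $\{1+\eta+o(1)\}\psi(p,j)<\gamma\psi(p,j)$. Since $R_\emptyset=\mathrm{RSS}_S$ and $\mathrm{pen}(S\mid M)=0$, the first claim follows.

Now let $k\ge1$. The right side of (A.5) is at most $\{\sqrt{(1+\eta)\psi(p,j)}+3\sqrt{u_k}\}^2$. Thus, for a constant $A_1=A_1(\gamma)$,

$$G_M\le\gamma_1\psi(p,j)+A_1u_k. \tag{A.6}$$

When $j\ge k$ there is a second bound. In that case $H_k\le L(|M|,j)$, and $k\sqrt\Lambda\le\eta L_j$ for large $p$. Using $(\sqrt j+\sqrt{x+x'})^2\le(\sqrt j+\sqrt x)^2+(\sqrt j+\sqrt{x'})^2$ and $1+2\eta<\gamma$, we obtain from (A.5), for large $p$,

$$G_M\le\gamma\{\psi(p,j)+\psi(|M|,j)\}. \tag{A.7}$$

If $j\ge k$, write $G_M/d=G_M/D+G_M(1/d-1/D)$, and apply (A.6) to the first term and (A.7) to the second. If $j<k$, then $N<d\le D$, and we apply (A.6) alone. In both cases (A.3) gives

$$\log\frac{R_T}{\mathrm{RSS}_M}=\frac{G_M}{d}\le\mathrm{pen}(M\mid S)+\frac{A_1u_k}{N}-\frac{(\gamma-\gamma_1)\psi(p,j)}{D}.$$

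By Lemma A.2 with $u=u_k$ and (A.1), with probability tending to one, for all nonempty $T$,

$$\log\frac{R_T}{\mathrm{RSS}_S}\ge(1-\rho)\log(1+b_T)-\frac{16u_k}{\rho N}.$$

Subtract the first inequality from the second. Then (A.1), (A.3) and $\psi(p,j)\ge2L_j$ yield (A.4). □

The term $AH_k$ in (A.4) is too large when a few weak predictors are exchanged. The next lemma treats that case. It avoids a joint union bound over $T$ and $J$ by projecting onto a convex set that encodes all sets $T$ of a given size.

**Lemma A.4.** *Fix $\gamma'>1$ and an integer $K\ge1$. Suppose that the parameters lie in $\Theta(s,a)$ and that $Na^2\ge2\gamma'(\sqrt{\log p}+\sqrt{\log s})^2$. With probability tending to one,*

$$N\log(\mathrm{RSS}_M/\mathrm{RSS}_S)\ge\{2\gamma'-o(1)\}L_k-2L_j$$

*for all $M\in\mathcal M$ with $k\ge1$, $L_k\le N/\sqrt\Lambda$ and $j\le Kk$.*

**Proof of Lemma A.4.** We may assume that such models exist, so that $N\to\infty$. For each $k$ there are at most $e^{(K+1)L_k}$ of them, and they satisfy $L_j\le KL_k$. Define

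$$\boldsymbol\xi=(I-P_S)\boldsymbol\epsilon,\qquad U_J=(I-P_S)\,\mathrm{span}(\boldsymbol X_J),\qquad V_M=(I-P_C)\,\mathrm{span}(\boldsymbol X_J,\boldsymbol m_T).$$

Write $(I-P_C)\boldsymbol e_T=\tau_T\boldsymbol f_T$, with $\tau_T>0$ and $\|\boldsymbol f_T\|=1$. The vector $\boldsymbol f_T$ is a function of $\boldsymbol X$. The space $V_M$ is a function of $\boldsymbol X_{T^c}$, and so is independent of $\boldsymbol e_T$.

Apply (A.2) with $u=(K+2)L_k=o(N)$, and use $\sum_ke^{-L_k}\to0$. With probability tending to one, for all the models considered,

$$\|P_{U_J}\boldsymbol\xi\|^2+\|(P_S-P_C)\boldsymbol\epsilon\|^2=O(L_k),\qquad \tau_T^2=\{1+o(1)\}Nb_T,\qquad \|P_{V_M}\boldsymbol f_T\|=o(1), \tag{A.8}$$

and $\mathrm{RSS}_S=\|\boldsymbol\xi\|^2=\{1+o(1)\}N$.

Consider the closed convex set

$$\mathcal K_k=\big\{\boldsymbol z:\ P_S\boldsymbol z=0,\ \ \langle P_S\boldsymbol\epsilon+\boldsymbol z,\boldsymbol f_T\rangle\ge-\sqrt{2u_k}\ \text{ for all }T\subseteq S,\ |T|=k\big\}.$$

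By the normal tail bound and (A.1), $\boldsymbol\xi\in\mathcal K_k$ for every $k$ with probability tending to one. When $\mathcal K_k$ is nonempty, let $\Pi_k$ be the Euclidean projection onto it.

We will show that

$$\mathrm{RSS}_M-\mathrm{RSS}_S\ge\{2\gamma'-o(1)\}L_k-2L_j. \tag{A.9}$$

The right side is $O(L_k)=o(N)$ in absolute value, so (A.9) implies the lemma.

*Reduction to a bounded set.* Put $\boldsymbol w=P_S\boldsymbol Y-P_M\boldsymbol Y$ and $\boldsymbol x_0=-(I-P_S)\boldsymbol w\in U_J$. Then

$$\mathrm{RSS}_M-\mathrm{RSS}_S=\|\boldsymbol w\|^2-2\langle\boldsymbol x_0,\boldsymbol\xi\rangle=\|P_S\boldsymbol w\|^2+\|\boldsymbol\xi-\boldsymbol x_0\|^2-\|\boldsymbol\xi\|^2. \tag{A.10}$$

By (A.8), there is a constant $A_2$ such that (A.9) holds whenever $\|\boldsymbol w\|>A_2\sqrt{L_k}$. It remains to treat $\|\boldsymbol w\|\le A_2\sqrt{L_k}$.

*A union bound over $J$ alone.* Choose, as a function of $\boldsymbol X$, a $(\sqrt{L_k}/\Lambda)$-net $\mathcal N_{k,J}$ of the ball of radius $A_2\sqrt{L_k}$ in $U_J$, with

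$$\log|\mathcal N_{k,J}|\le j\log(1+2A_2\Lambda)=o(L_k).$$

Given $(\boldsymbol X,P_S\boldsymbol\epsilon)$, the nets and the maps $\Pi_k$ are fixed, while $\boldsymbol\xi$ is standard normal on the orthogonal complement of $\boldsymbol X_S$. For each fixed $\boldsymbol z$ in that complement,

$$E\exp\{(\|\boldsymbol\xi\|^2-\|\boldsymbol\xi-\boldsymbol z\|^2)/2\}=1 .$$

By Markov's inequality, outside an event of probability at most $\sum_{k\ge1}(Kk+1)e^{-k\sqrt\Lambda}\to0$,

$$\|\boldsymbol\xi\|^2-\|\boldsymbol\xi-\Pi_k\boldsymbol x\|^2\le2\big(L_j+\log|\mathcal N_{k,J}|+k\sqrt\Lambda\big)=2L_j+o(L_k) \tag{A.11}$$

for all $k$ with $\mathcal K_k\neq\emptyset$, all $J$ with $|J|\le Kk$, and all $\boldsymbol x\in\mathcal N_{k,J}$.

Let $\boldsymbol x$ be a net point nearest to $\boldsymbol x_0$, and let $\boldsymbol z=\Pi_k\boldsymbol x$. By (A.8), replacing $\boldsymbol x_0$ by $\boldsymbol x$ in the last expression of (A.10) changes it by $o(L_k)$. Since $\boldsymbol\xi\in\mathcal K_k$, convexity gives

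$$\|\boldsymbol\xi-\boldsymbol x\|^2\ge\|\boldsymbol\xi-\boldsymbol z\|^2+\|\boldsymbol z-\boldsymbol x\|^2 .$$

The vector $\boldsymbol z-\boldsymbol x$ is orthogonal to $P_S\boldsymbol w$. Therefore (A.10) and (A.11) imply

$$\mathrm{RSS}_M-\mathrm{RSS}_S\ge\|P_S\boldsymbol w+\boldsymbol z-\boldsymbol x\|^2-2L_j-o(L_k). \tag{A.12}$$

*The signal term.* Since $P_S\boldsymbol w+\boldsymbol z-\boldsymbol x=\boldsymbol w+\boldsymbol z+(\boldsymbol x_0-\boldsymbol x)$, the norm in (A.12) is at least $\langle\boldsymbol w+\boldsymbol z,\boldsymbol f_T\rangle-o(\sqrt{L_k})$. Write

$$\boldsymbol w=\boldsymbol e_T+P_S\boldsymbol\epsilon+(\boldsymbol m_T-P_M\boldsymbol Y),\qquad \boldsymbol h=(I-P_C)(\boldsymbol m_T-P_M\boldsymbol Y)\in V_M .$$

Then $\boldsymbol h=(I-P_C)\boldsymbol w-\tau_T\boldsymbol f_T-(P_S-P_C)\boldsymbol\epsilon$, so $\|\boldsymbol h\|\le\tau_T+O(\sqrt{L_k})$. Using (A.8) and $\boldsymbol z\in\mathcal K_k$, we get

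$$\langle\boldsymbol w+\boldsymbol z,\boldsymbol f_T\rangle=\tau_T+\langle P_S\boldsymbol\epsilon+\boldsymbol z,\boldsymbol f_T\rangle+\langle\boldsymbol h,\boldsymbol f_T\rangle\ge\{1-o(1)\}\tau_T-\sqrt{2u_k}-o(\sqrt{L_k}).$$

Finally, $b_T\ge ka^2$ and the definition of $u_k$ give

$$\tau_T\ge\{1-o(1)\}\sqrt{2\gamma'k}\,(\sqrt{\log p}+\sqrt{\log s}),\qquad \sqrt{2u_k}\le\sqrt{2k\log s}+o(\sqrt{L_k}).$$

As $\gamma'>1$ and $k\log p\ge L_k-k$, the norm in (A.12) is at least $\{1-o(1)\}\sqrt{2\gamma'L_k}$. This proves (A.9). □

**Proof of Theorem 2.1(i).** Choose $\gamma'>\gamma$ such that $N\ge n-s\ge\gamma'N^*$ for large $p$, and choose $\rho$ with $(1-\rho)\gamma'>\gamma$. Lemma A.3 disposes of the models with $k=0$. For $k\ge1$, put $v_k=\log(1+ka^2)\le\log(1+b_T)$. By (2.4), $Nv_s\ge2\gamma's\Lambda$. We distinguish three cases.

*Case 1: $k\ge s/\Lambda$.* Here $H_k\le L(s,k)\le k\log(e\Lambda)=o(L_k)$, and $L_k=\{1+o(1)\}k\Lambda$. By concavity, $Nv_k\ge(k/s)Nv_s\ge2\gamma'k\Lambda$. Hence the right side of (A.4) is positive.

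*Case 2: $k<s/\Lambda$ and $ka^2\ge\Lambda^{-1/2}$.* Put $x=s/k>\Lambda$. For large $p$ we have $v_k\ge1/(2\sqrt\Lambda)$, and $v_s\le v_k+\log x$. Thus $v_s/v_k\le3\sqrt\Lambda\log x$. Also $L_k=k(\Lambda+1+\log x)\le2k\Lambda\log x$. It follows that

$$\frac{Nv_k}{L_k}\ge\frac{x}{3\sqrt\Lambda\,\log^2x}\ge\frac{\sqrt x}{3\log^2x}\to\infty$$

uniformly. Since $H_k\le L_k$, the right side of (A.4) is again positive.

*Case 3: $ka^2<\Lambda^{-1/2}$.* The first term in (2.4) gives $Na^2\ge2\gamma'(\sqrt{\log p}+\sqrt{\log s})^2$. Hence $L_k\le2k\log p\le Nka^2\le N/\sqrt\Lambda$. In particular, $k=o(N)$ and $N/D\to1$.

Fix an integer $K$ with $(\gamma-1)K/4>2\gamma+1+A$. If $j>Kk$, then $L_j\ge L_{Kk}\ge KL_k/2$ for large $p$, and the last term in (A.4) makes the right side positive. If $j\le Kk$, then (A.1) and (A.3) give

$$N\,\mathrm{pen}(M\mid S)\ge2L_j,\qquad N\,\mathrm{pen}(S\mid M)=\{2\gamma+o(1)\}L_k .$$

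By Lemma A.4, $N\Delta(M)\ge\{2\gamma'-2\gamma-o(1)\}L_k>0$.

Thus $S$ beats every competitor with probability tending to one. □

**Proof of Theorem 2.2(i).** If $\log s=o(\log p)$, then $H_k=o(L_k)$ and $L_k=\{1+o(1)\}k\log p$, uniformly in $k\le q$. For some $\gamma'>\gamma$, the hypothesis gives $N\log(1+b_T)\ge2\gamma'k\log p$ for large $p$. Apply Lemma A.3 with $(1-\rho)\gamma'>\gamma$. □

We turn to the lower bounds. A selector may discard observations, so we may assume $n\ge s$. From now on $\Sigma=I$ and $N=n-s\ge0$. For $1\le k\le s$, the *reduced experiment* is model (2.1) with $n'=N+k$ observations and $p'=p-s+k$ predictors.

**Lemma A.5.** *Let $\pi$ be a distribution on vectors in $\mathbb R^{p'}$ with exactly $k$ nonzero entries, whose increasingly ordered absolute values are at least $a_1,\dots,a_k$. Then $\sup_{\hat M}\inf_{\Theta_0(\boldsymbol a)}P(\hat M=M_0)$ is at most the largest $\pi$-average probability of correct selection in the reduced experiment.*

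**Proof of Lemma A.5.** The case $k=s$ is immediate. Otherwise let $\boldsymbol\beta=(\boldsymbol\beta',\boldsymbol\vartheta)$, where $\boldsymbol\beta'\sim\pi$ and $\boldsymbol\vartheta$ is independent and uniform on $[t,2t]^{s-k}$, with $t\ge a_s$. This prior is supported on $\Theta_0(\boldsymbol a)$.

Condition on the last $s-k$ columns, and rotate $\mathbb R^n$ so that they span the last $s-k$ coordinates. The first $n'$ rows then form the reduced experiment. The remaining responses are $W(\boldsymbol\vartheta+\boldsymbol\zeta)$, where $W$ is the invertible block of the rotated last columns. The vector $\boldsymbol\zeta$ is a function of $\boldsymbol\beta'$, the design and the errors, and its law does not depend on $t$.

Deleting $\boldsymbol\zeta$ changes the joint law of $\boldsymbol\beta'$ and the data by at most $E\min(1,\|\boldsymbol\zeta\|_1/t)$ in total variation. After this deletion, the data outside the reduced experiment are independent of $\boldsymbol\beta'$ and the reduced data. Let $t\to\infty$ with $n$ and $p$ fixed. □

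**Lemma A.6.** *Assume* (B). *If $N\log(1+B_k)\le2ck\Lambda$ for a constant $c<1$ and some $k=k_p\le s$, then $\sup_{\hat M}\inf_{\Theta_0(\boldsymbol a)}P(\hat M=M_0)\to0$.*

**Proof of Lemma A.6.** Fix $\eta>0$ with $c'=(1+\eta)^2c<1$. Put $h=\eta\sqrt{B_k/k}$ and $b=(1+\eta)^2B_k$. In the reduced experiment, let the support $T$ be a uniform $k$-subset. Let its coefficients, in order of index, be independent and uniform on $[a_i,a_i+h]$. Then $\|\boldsymbol\beta\|^2\le b$.

Let $f_T$ be the density of $\boldsymbol Y$ given $(\boldsymbol X,T)$, let $f_0$ be the $N(0,(1+b)I_{n'})$ density, and put $\iota=\log\{f_T(\boldsymbol Y)/f_0(\boldsymbol Y)\}$. On $\{\iota\le t\}$ we have $f_T\le e^tf_0$. Summing over the possible supports therefore gives, for any selector $\hat T$,

$$P(\hat T=T)\le P(\iota>t)+e^t\Big/\binom{p'}{k}\le P(\iota>t)+e^{t-k\Lambda}, \tag{A.13}$$

where we used $p'/k\ge p/s$.

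We can bound $f_T$ by the maximum of the likelihood. We can also bound the prior density by $h^{-k}$ and integrate the likelihood over $\mathbb R^k$. Together these give

$$f_T(\boldsymbol Y)\le(2\pi)^{-n'/2}e^{-\mathrm{RSS}_T/2}\min\big\{1,\ (2\pi/h^2)^{k/2}\det(\boldsymbol X_T^\top\boldsymbol X_T)^{-1/2}\big\}.$$

The determinant is a product of independent $\chi^2_{N+i}$ variables, $1\le i\le k$. Since $\sup_{m\ge1}E|\log(\chi_m^2/m)|<\infty$, its logarithm is at least $k\log k-O_p(k)$. The logarithm of the minimum is therefore at most $-(k/2)\log(1+b)+O_p(k)$. Also $\mathrm{RSS}_T=\|\boldsymbol\epsilon\|^2-O_p(k)$. Hence

$$\iota\le\frac N2\log(1+b)+\frac12\left(\frac{\|\boldsymbol Y\|^2}{1+\|\boldsymbol\beta\|^2}-\|\boldsymbol\epsilon\|^2\right)+O_p(k).$$

The first term is at most $c'k\Lambda$. Given $\boldsymbol\beta$, the quantity in parentheses has mean zero and variance

$$\frac{4n'\|\boldsymbol\beta\|^2}{1+\|\boldsymbol\beta\|^2}\le4\{N\log(1+b)+k\}=O(k\Lambda).$$

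Thus $\iota\le\{c'+o_p(1)\}k\Lambda$. Take $t=(1+c')k\Lambda/2$ in (A.13) and apply Lemma A.5. □

**Proof of Theorem 2.2(ii).** Here $\Lambda\sim\log p$. Apply Lemma A.6 with an index $k$ that attains the maximum in $N^*(\boldsymbol a)$. □

**Proof of Theorem 2.1(ii).** Suppose that $N\le cN^*$ with $c<1$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. If the second term attains the maximum in (2.4), apply Lemma A.6 with $k=s$. We may therefore assume

$$N\log(1+a^2)\le2c(\sqrt{\log p}+\sqrt{\log s})^2. \tag{A.14}$$

If $\log s=o(\log p)$, apply Lemma A.6 with $k=1$. If $N\log(1+sa^2)\le s\Lambda$, apply it with $k=s$. In the remaining case, $s\ge p^{c_0}$ for some constant $c_0>0$, and

$$s\Lambda<N\log(1+sa^2)\le N\log s+8\log p .$$

So $N\ge s/\log s$ for large $p$. In particular $\log p=o(N)$, and (A.14) forces $a\to0$.

Take $k=\lfloor s/\log^2p\rfloor$. Then $k=o(N)$, $\log k\sim\log s$, and

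$$a\sqrt{n'}\le\{\sqrt c+o(1)\}\big(\sqrt{2\log p}+\sqrt{2\log s}\big). \tag{A.15}$$

In the reduced experiment, let $T$ be a uniform $k$-subset and let all nonzero coefficients equal $a$. The Bayes selector is maximum likelihood. It fails if exchanging some $i\in T$ with some $l\notin T$ strictly increases the likelihood, that is, if

$$a\|\boldsymbol X_l-\boldsymbol X_i\|^2<2\langle\boldsymbol\epsilon,\boldsymbol X_l-\boldsymbol X_i\rangle. \tag{A.16}$$

Given $\boldsymbol\epsilon$, the variables $z_m=\langle\boldsymbol X_m,\boldsymbol\epsilon\rangle/\|\boldsymbol\epsilon\|$ are independent standard normal. They are also independent of the components of the columns orthogonal to $\boldsymbol\epsilon$. Choose $i$ to minimize $z_m$ over $T$, and $l$ to maximize it outside $T$. Then

$$z_l-z_i=\{1+o_p(1)\}\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$

Moreover, $\|\boldsymbol X_l-\boldsymbol X_i\|^2=(z_l-z_i)^2+2\chi^2_{n'-1}=\{2+o_p(1)\}n'$, and $\|\boldsymbol\epsilon\|^2=\{1+o_p(1)\}n'$. By (A.15), inequality (A.16) holds with probability tending to one. Lemma A.5 completes the proof. □

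**Proof of Proposition 2.1.** The hypothesis implies $g(t)<\infty$ for $t\le s$. Let the true model $S$ have size $t<s$, with residual vector $\boldsymbol\xi$. For $l\notin S$, the variables $z_l=\langle\boldsymbol X_l,\boldsymbol\xi\rangle/\|\boldsymbol\xi\|$ are independent standard normal. At the maximizing index, $z_l^2=\{2+o_p(1)\}\log p$, and $\|\boldsymbol X_l\|^2=\{1+o_p(1)\}n$ because $\log p=o(n)$. Hence

$$n\log\frac{\mathrm{RSS}_S}{\mathrm{RSS}_{S\cup\{l\}}}\ge\frac{nz_l^2}{\|\boldsymbol X_l\|^2}=\{2+o_p(1)\}\log p,$$

uniformly in $t$. Correct selection with probability at least $1/2$ therefore requires $g(t+1)-g(t)\ge\{2-o(1)\}\log p$. Summing over $t$ gives

$$g(s)-g(0)\ge\{2-o(1)\}s\log p .$$

When the true size is $s$, we have $\mathrm{RSS}_\emptyset\sim(1+sa^2)\chi_n^2$ and $\mathrm{RSS}_S\sim\chi^2_{n-s}$. Thus

$$\log(\mathrm{RSS}_\emptyset/\mathrm{RSS}_S)=\log(1+sa^2)+O_p(1).$$

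Comparing $S$ with the empty model, and using $sa^2\to\infty$, gives the first inequality of the proposition.

Finally, put $m=s\log p/\log(1+sa^2)$. Under the hypotheses, the first term in (2.4) is $o(m)$, so $N^*=\{2(1-\theta)+o(1)\}m$. Since $a\le1$, we have $s\le\{\theta+o(1)\}m$. If $\log(sa^2)=o(\log p)$, then $s=o(m)$. The remaining assertions follow. □
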